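\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqn}[1]{\norm{#1}^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
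\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{Decentralized optimization with affine constraints over time-varying networks: optimal complexity for every spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents minimizes a sum of smooth strongly convex functions, and each agent has its own affine constraints $A_ix=b_i$. The links of the network may change at every round.
Known bounds for this problem depend on the constraints through a condition number.
We determine the complexity, up to absolute constants, for every prescribed spectrum of $\frac1n\sum_iA_i^\top A_i$.
Consider the polynomials that separate zero from this spectrum. The number of matrix multiplication steps is governed by their least degree. The number of communications is governed by the least value of the degree plus the logarithm of the size of the coefficients.
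One algorithm attains both bounds together with the optimal number of gradients. It needs neither a dual oracle nor the eigenvalues.
The bounds never exceed the known ones in order, on static or time-varying networks, and their dependence on the constraints can be exponentially smaller.
\end{abstract}

\section{Introduction}

In many networked systems the agents must agree on a decision, while each of them knows only a part of the cost and a part of the linear equations that the decision must satisfy. Power flow equations are a standard example \cite{molzahn}. The agents talk only to their neighbors, and the set of neighbors may change with time. An algorithm for such a problem spends three resources: gradients, multiplications by the constraint matrices, and communication rounds.

Early methods for locally constrained problems used projected subgradients \cite{nedic}. The complexity theory of the smooth strongly convex case came later. Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the network, and put $N=\sqrt\kappa\log(1/\eps)$. Without constraints, the optimal number of communications is of order $N\sqrt\chi$ on static networks \cite{scaman} and $N\chi$ on time-varying ones \cite{adom,adomplus}; see \cite{klimenko} for nonuniformly convex objectives. Affine constraints were treated in \cite{salim} for a single machine and in \cite{rogozin} for static networks.

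Yarmoshik, Rogozin and Gasnikov \cite[Theorem 3 and Section 5]{source} considered time-varying networks. Their bounds are stated for a matrix $A$ common to the agents, with $\chi_A$ the condition number of $A^\top A$. They use $O(N)$ \emph{dual} gradients, $O(N\chi)$ communications and $O(N\sqrt{\chi_A})$ multiplications, and they leave open the existence of a linearly convergent primal method. For different matrices $A_i$, the best result we know is that of Yarmoshik, Nguyen, Rogozin and Gasnikov \cite[Theorem 4.1]{mixed}. On static networks it gives $O(N)$ gradients, $O(N\sqrt{\hat\kappa})$ multiplications and $O(N\sqrt{\hat\kappa\chi})$ communications, where
\[
\hat\kappa=\frac{\max_i\sqn{A_i}}{\lambda_{\min}^+(\bar M)},\qquad \bar M=\frac1n\sum_{i=1}^nA_i^\top A_i .
\]
These bounds are optimal if nothing but $\hat\kappa$ is specified. Results of the same type are known for coupled and cross-coupled constraints \cite{coupled,cross}.

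The number $\hat\kappa$ can be a poor measure of difficulty. It equals $n$ when the agents hold different rows of an orthogonal matrix, and it blows up when they hold nearly the same constraints. In this paper we replace $\sqrt{\hat\kappa}$ by two numbers $k_\Sigma\le K_\Sigma=O(\sqrt{\hat\kappa})$ that depend on the whole nonzero spectrum $\Sigma$ of $\bar M$. For arbitrary matrices $A_i$ we give a primal algorithm with
\[
O(N)\text{ gradients},\qquad O(Nk_\Sigma)\text{ multiplication steps},\qquad O(NK_\Sigma\,\chi)\text{ communications}.
\]
On static networks $\chi$ is replaced by $\sqrt\chi$. For a common matrix we recover the three bounds of \cite{source} with a primal oracle, which answers the question above. For different matrices, $K_\Sigma$ can be as small as $\log\hat\kappa$.

We then prove matching lower bounds for \emph{every} compact set $\Sigma$. On a single machine, the role of the degree $k_\Sigma$ is familiar from the theory of Krylov methods \cite{axelsson,nemirovsky}. Our main finding is that on a network the size of the coefficients matters as well, and that its logarithm is exactly the additional cost. Steps are counted in the model of \cite{source,mixed}, where one step may act on several vectors. Section~\ref{sec:separate} also gives the counts for individual vectors.

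\subsection{Basic definitions and assumptions}
\begin{itemize}
\item A differentiable function $f$ is \emph{$\mu$-strongly convex and $L$-smooth} if, for all $x,y$, the quantity $f(y)-f(x)-\ip{\nabla f(x)}{y-x}$ lies between $\frac\mu2\sqn{y-x}$ and $\frac L2\sqn{y-x}$. This quantity is then also at least $\frac1{2L}\sqn{\nabla f(y)-\nabla f(x)}$ \cite[Theorem 2.1.5]{nesterov}.
\item By Bernstein's inequality \cite[Chapter 4]{devore}, a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|w\pm\sqrt{w^2-1}|^D\le(2|w|+1)^D$ at any complex $w$. After rescaling, for $0<\Lambda\le1$ and $\deg\phi\le D$,
\begin{equation}\label{eq:growth}
\max_{\lambda\in\mathbb C,\ |\lambda|\le2}|\phi(\lambda)|\le(16/\Lambda)^D\max_{[0,\Lambda]}|\phi| .
\end{equation}
\end{itemize}

\textbf{Notation}
\begin{itemize}
\item Bold letters denote objects stacked over the agents, and $\one\otimes x=(x,\dots,x)$.
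\item Norms of vectors are Euclidean and norms of matrices are spectral. For a polynomial, $\norm p_1$ is the sum of the absolute values of its coefficients.
\item $\lambda_{\min}^+$ is the least positive eigenvalue. All constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ are absolute.
\end{itemize}

\section{Problem formulation}

\subsection{Objective and constraints}
Agent $i$ holds a $\mu$-strongly convex $L$-smooth function $f_i$ on $\R^d$, a matrix $A_i$ and a vector $b_i$. Put $\kappa=L/\mu$, $\bA=\diag(A_1,\dots,A_n)$ and $\bb=(b_1,\dots,b_n)$. The problem is
\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}\ F(\bx)=\sum_{i=1}^nf_i(x_i),\qquad
\cX=\{\bx\in\R^{nd}:\ x_1=\dots=x_n,\ \bA\bx=\bb\}.
\end{equation}
We assume $\cX\ne\emptyset$ and $\bA\neq0$, and we scale the constraints so that $\norm{A_i}\le1$ for all $i$. Let $\bx^*$ be the solution and let $R=\norm{\bx^*}+\norm{\nabla F(\bx^*)}/L$. A point $\bx$ is an \emph{$\eps$-solution} if $\sqn{\bx-\bx^*}\le\eps R^2$.

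Let $\Sigma\subset(0,1]$ be a nonempty compact set. We say that the problem \emph{has spectrum in $\Sigma$} if all nonzero eigenvalues of $\bar M$ belong to $\Sigma$. One may take $\Sigma$ to be exactly the set of these eigenvalues.

\begin{definition}\label{def:filter}
A \emph{filter} for $\Sigma$ is a real polynomial $p$ with $p(0)=1$ and $|p|\le\frac12$ on $\Sigma$. Taking minima over all filters, we set
\[
k_\Sigma=\min_p\ \deg p,\qquad K_\Sigma=\min_p\ \big(\deg p+\log_2\norm p_1\big).
\]
\end{definition}

Both numbers are monotone in $\Sigma$, and $1\le k_\Sigma\le K_\Sigma$. Examples are computed in Section~\ref{sec:examples}.

\subsection{Decentralized communication}
Communication round $s$ takes place on an undirected graph $G(s)$ with a \emph{gossip matrix} $W(s)$. This matrix is symmetric and positive semidefinite, its nonzero off-diagonal entries correspond to the edges, and its kernel consists of the constant vectors. We assume that the nonzero eigenvalues of every $W(s)$ lie in $[1/\chi,1]$. The network is \emph{static} if $W(s)$ does not depend on $s$.

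For $0<\vartheta\le\frac12$, let $\Mix_\vartheta(\bu)$ be the result of $\lceil\chi\ln(1/\vartheta)\rceil$ consecutive rounds of $\bu\leftarrow\bu-(W(s)\otimes I_d)\bu$. If the blocks of $\bu$ have mean $\bar u$, then
\begin{equation}\label{eq:mix}
\Mix_\vartheta(\bu)\text{ has mean }\bar u,\qquad
\norm{\Mix_\vartheta(\bu)-\one\otimes\bar u}\le\vartheta\norm{\bu-\one\otimes\bar u}.
\end{equation}
On a static network we use a Chebyshev polynomial of $W$ instead, as in \cite{scaman}. It gives \eqref{eq:mix} in $O(\sqrt\chi\log(1/\vartheta))$ rounds.

\section{Lower bounds}

We work with the class of algorithms of \cite[Definition 1]{source}.

\begin{definition}\label{def:alg}
In a \emph{first-order decentralized algorithm}, agent $i$ has a memory $\cM_i$, which is a subspace of $\R^d$ and is initially $\{0\}$. In one step, all agents enlarge their memories in one of three ways and take linear spans.
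\begin{enumerate}
\item Gradient step: add $\nabla f_i(x)$ and $\nabla f_i^*(x)$ for $x\in\cM_i$, where $f_i^*$ is the convex conjugate.
\item Multiplication step: add $A_i^\top b_i$ and $A_i^\top A_ix$ for $x\in\cM_i$.
\item Communication: add the memories of the current neighbors.
\end{enumerate}
The output of agent $i$ must belong to $\cM_i$.
\end{definition}

\begin{theorem}\label{thm:static}
Let $\Sigma\subset(0,\frac1{32}]$ be any nonempty compact set, and let $\kappa\ge2$, $\chi\ge512$, $0<\eps\le10^{-6}$. Put $N=\sqrt\kappa\log\frac1\eps$. There are a static network with parameter $\chi$ and a problem \eqref{eq:problem} with spectrum in $\Sigma$ on which every first-order decentralized algorithm needs
\[
\Omega(N)\text{ gradient steps},\quad \Omega(Nk_\Sigma)\text{ multiplication steps},\quad \Omega(NK_\Sigma\sqrt\chi)\text{ communications}
\]
to find an $\eps$-solution.
\end{theorem}

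\begin{theorem}\label{thm:varying}
Under the same assumptions there are a time-varying network with parameter $\chi$ and a problem \eqref{eq:problem} with spectrum in $\Sigma$ on which every first-order decentralized algorithm needs
\[
\Omega(N)\text{ gradient steps},\quad \Omega(Nk_\Sigma)\text{ multiplication steps},\quad \Omega(NK_\Sigma\,\chi)\text{ communications}
\]
to find an $\eps$-solution.
\end{theorem}

The constant $\frac1{32}$ is a matter of scaling. Dividing all constraints by $\sqrt{32}$ leaves $k_\Sigma$ unchanged and multiplies $K_\Sigma$ by a factor between $1$ and $6$. Some lower bound on $\chi$ is necessary, because at $\chi=1$ one round computes an exact average. Each of the three bounds holds however freely the other two resources are used. In particular, the communication bound covers local polynomial preconditioning of any degree.

The proofs are in the Appendix. They use the quadratic chain of Nesterov \cite{nesterov}, and they delay messages by paths, as in \cite{scaman}, or by rotating stars, as in \cite{adomplus}. The new part is the placement of the constraints. A set containing a fraction of order $4^{-l}$ of the agents can be put $l$ delays away from a central group without spoiling the spectral gap. Such a set can carry a part of $\bar M$ of norm about $4^{-l}$. By spreading one admissible eigenvalue over many such sets, we imitate eigenvalues outside $\Sigma$, which rules out filters with large coefficients.

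\section{Application of Krylov filters}

The algorithm is built around an approximate projection onto $\cX$. Given $\bx$, let $\bar x$ be the mean of its blocks and let $\one\otimes x^\circ$ be its projection onto $\cX$. The error $e=\bar x-x^\circ$ belongs to $\image\bar M$. It is unknown, but the vectors $\bar Me=\frac1n\sum_iA_i^\top(A_i\bar x-b_i)$, $\bar M^2e,\dots,\bar M^me$ can be obtained by repeated averaging.

A filter with large coefficients needs these vectors to about $K_\Sigma$ bits. Computing them one after another would cost $mK_\Sigma\chi$ rounds. Instead, we run all the averages at once. Each one tracks the changing output of the previous one by dynamic average consensus \cite{zhu}. This reduces the cost to $(m+K_\Sigma)\chi$.

Each agent then chooses its own polynomial. For $j\ge2$ the product $\ip e{\bar M^je}=\ip{\bar Me}{\bar M^{j-1}e}$ is computable, so the agent can minimize the norm of the remaining error without knowing $\Sigma$. This is the principle of minimal-error Krylov methods \cite{paige}, with the basis formed in advance as in $s$-step methods \cite{gear}.

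\begin{algorithm}[ht]
\caption{$\Proj(\bx)$ with integer parameters $K\ge k\ge1$}\label{alg:proj}
\begin{algorithmic}[1]
\STATE $m=4k$, \ $\Gamma=2^{16K}$, \ $\vartheta=2^{-7-8K/k}$; \ $\bu_0^0=\bx$, and $\bu_j^0=\bv_j^0=0$ for $j=1,\dots,m$
\FOR{$t=0,\dots,2m-1$}
\STATE $\bv_1^{t+1}=\bA^\top(\bA\bu_0^t-\bb)$, and $\bv_j^{t+1}=\bA^\top\bA\bu_{j-1}^t$ for $j=2,\dots,m$
\STATE In the same rounds: $\bu_0^{t+1}=\Mix_\vartheta(\bu_0^t)$, and $\bu_j^{t+1}=\Mix_\vartheta(\bu_j^t+\bv_j^{t+1}-\bv_j^t)$ for $j=1,\dots,m$
\ENDFOR
\STATE Agent $i$ takes its blocks $u_{j,i}$ of $\bu_j^{2m}$ and finds a minimizer $\gamma^i$, over $\sum_{j=2}^m|\gamma_j|\le\Gamma$, of
\[
\textstyle\varphi_i(\gamma)=\big\|\sum_{j=2}^m\gamma_ju_{j,i}\big\|^2-2\sum_{j=2}^m\gamma_j\ip{u_{1,i}}{u_{j-1,i}}
\]
\STATE Agent $i$ returns $u_{0,i}-\sum_{j=2}^m\gamma^i_ju_{j,i}$
\end{algorithmic}
\end{algorithm}

The outer method combines Nesterov's momentum \cite{nesterov} with a correction of the type used in exact diffusion \cite{yuan}. Because of this correction, a projection of constant relative accuracy suffices.

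\begin{algorithm}[ht]
\caption{Accelerated primal method with local affine constraints}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\eta=\frac1{4L}$, \ $\tau=\frac1{2\sqrt\kappa}$, \ $\bx^0=\by^0=\bc^0=0$
\FOR{$t=0,1,\dots$}
\STATE $\ba^t=\by^t-\eta\nabla F(\by^t)+\bc^t$
\STATE $\bx^{t+1}=$ the result of applying $\Proj$ nine times in succession to $\ba^t$
\STATE $\bc^{t+1}=\bc^t+\bx^{t+1}-\ba^t$
\STATE $\by^{t+1}=\bx^{t+1}+\frac{1-\tau}{1+\tau}(\bx^{t+1}-\bx^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} belongs to the class of Definition~\ref{def:alg} and never calls $\nabla f_i^*$. Its only spectral information about $\bar M$ is the pair of integers $k,K$.

\begin{theorem}\label{thm:main}
Let problem \eqref{eq:problem} have spectrum in $\Sigma$, and let $k\ge k_\Sigma$ and $K\ge\max\{k,K_\Sigma\}$. Then for every network with parameter $\chi$ and every $t\ge0$, the iterates of Algorithm~\ref{alg:main} satisfy
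\[
\sqn{\bx^t-\bx^*}\le124\,\kappa R^2\left(1-\frac1{2\sqrt\kappa}\right)^t .
\]
One iteration takes one gradient per agent, $72k$ multiplication steps and $O(K\chi)$ communications. On a static network it takes $O(K\sqrt\chi)$ communications.
\end{theorem}

The proof is in the Appendix.

\section{Separating complexities}\label{sec:separate}

Take $k=k_\Sigma$, $K=\lceil K_\Sigma\rceil$ and $\eps\le\frac1{2\kappa}$. By Theorem~\ref{thm:main}, an $\eps$-solution is found in $O(N)$ iterations, where $N=\sqrt\kappa\log\frac1\eps$. The resulting counts are listed below. By Theorems~\ref{thm:static} and~\ref{thm:varying}, all three are optimal at the same time, for each $\Sigma$ separately.

\begin{center}\small
\begin{tabular}{llllll}
\toprule
 & Matrices & Network & Gradients & Multiplications & Communications\\
\midrule
\cite{source} & common & time-varying & $N$, dual & $N\sqrt{\chi_A}$ & $N\chi$\\
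\cite{mixed} & arbitrary & static & $N$, primal & $N\sqrt{\hat\kappa}$ & $N\sqrt{\hat\kappa}\sqrt\chi$\\
Theorem~\ref{thm:main} & arbitrary & static & $N$, primal & $Nk_\Sigma$ & $NK_\Sigma\sqrt\chi$\\
Theorem~\ref{thm:main} & arbitrary & time-varying & $N$, primal & $Nk_\Sigma$ & $NK_\Sigma\,\chi$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Common kernel.} Suppose that all $A_i$ have the same kernel, and that the positive eigenvalues of each $M_i=A_i^\top A_i$ differ by a factor of at most $\chi_A$. This includes the case of a common matrix. We precondition locally, as in \cite{salim,source}. Let $p_i$ be a Chebyshev filter of degree $O(\sqrt{\chi_A})$ for the positive spectrum of $M_i$, and write $\frac23(1-p_i(\lambda))=\lambda\psi_i(\lambda)$. Replace $M_i$ by $M_i\psi_i(M_i)$ and $A_i^\top b_i$ by $\psi_i(M_i)A_i^\top b_i$.

The feasible set is unchanged, and the new problem has spectrum in $[\frac13,1]$. The filter $1-\frac32\lambda$ shows that $k=1$ and $K=3$ are admissible. We obtain $O(N)$ primal gradients, $O(N\sqrt{\chi_A})$ individual matrix-vector products and $O(N\chi)$ communications of five vectors each. These are the bounds of \cite{source} without the dual oracle.

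\textbf{Individual vectors.} In general, one step of Algorithm~\ref{alg:proj} handles at most $4k+1$ vectors per agent. If only one vector per step is allowed, compute $\bu_0,\dots,\bu_m$ consecutively, each by one call of $\Mix_\vartheta$ with $\vartheta=2^{-12k-32K}/(m+1)$. Each call adds at most $\vartheta\dist(\bx,\cX)$ to the error, so the conclusion of Lemma~\ref{lem:pipeline} and the rest of the analysis remain valid. This variant uses $O(Nk_\Sigma)$ matrix-vector products and $O(Nk_\Sigma K_\Sigma\chi)$ one-vector communications, again with $\sqrt\chi$ in the static case. We do not claim that the latter count is optimal. When the spectrum fills $[1/\hat\kappa,1]$ and the network is static, the method of \cite{mixed} has the same round counts as Algorithm~\ref{alg:main} and sends fewer vectors.

\section{Validation on model spectra}\label{sec:examples}

We compare $K_\Sigma$ with $\sqrt{\hat\kappa}$ in three cases that can be computed by hand. Throughout, $\max_i\norm{A_i}=1$.

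\textbf{An interval.} Let $\Sigma=[\lambda_0,\Lambda]$. The rescaled Chebyshev polynomial is a filter of least degree, and it is bounded by $1$ on $[0,\Lambda]$. By \eqref{eq:growth} and Cauchy's estimates, it has $\norm p_1\le2(16/\Lambda)^{k_\Sigma}$. Lemma~\ref{lem:nodes}(c) gives $3K_\Sigma\ge k_\Sigma\log_2(1/\Lambda)$. Hence
\[
k_\Sigma=\Theta\big(\sqrt{\Lambda/\lambda_0}\big),\qquad K_\Sigma=\Theta\big(\sqrt{\Lambda/\lambda_0}\,\log(2/\Lambda)\big).
\]
Taking $\Lambda=1$ shows that $K_\Sigma=O(\sqrt{\hat\kappa})$ for the spectrum of any problem. If the agents hold different rows of an orthogonal matrix, then $\Sigma=\{1/n\}$. In this case $k_\Sigma=1$ and $K_\Sigma=\Theta(\log2n)$, whereas $\sqrt{\hat\kappa}=\sqrt n$.

\textbf{Nearly equal constraints.} Let $\Sigma\subseteq[\lambda_0,4\lambda_0]\cup[\frac12,1]$ with $\lambda_0\le\frac18$. The polynomial $(1-\frac\lambda{4\lambda_0})^3(1-\lambda)^D$ with $D=\lceil3\log_2(1/\lambda_0)\rceil$ is a filter, so $K_\Sigma=O(\log(1/\lambda_0))$.

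For example, let two equal groups of agents hold two matrices with orthonormal rows. Suppose that the principal angles $\alpha$ between the row spaces lie in $[\alpha_0,2\alpha_0]$, where $\alpha_0$ is small. The nonzero eigenvalues of $\bar M$ below $\frac12$ are the numbers $\sin^2(\alpha/2)$. So $K_\Sigma=O(\log(1/\alpha_0))$, whereas $\sqrt{\hat\kappa}=\Theta(1/\alpha_0)$.

\textbf{Outliers.} Let $\Sigma\subseteq\{\lambda_1,\dots,\lambda_s\}\cup[\frac12,1]$, with arbitrary multiplicities. The filter $(1-\lambda)^D\prod_j(1-\lambda/\lambda_j)$ with $D=\lceil1+\sum_j\log_2(1/\lambda_j)\rceil$ gives $K_\Sigma=O(\sum_j\log(2/\lambda_j))$. Thus $s$ outlying eigenvalues cost $O(s\log2\hat\kappa)$.

\section{Conclusion}

For every prescribed spectrum of the constraints, we found the gradient, multiplication and communication complexities of decentralized optimization with local affine equations, on static and on time-varying networks. One primal algorithm attains all three. The communication complexity is determined by $K_\Sigma$, which accounts for both the degree of a filter and the precision needed to apply it.

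The results assume exact arithmetic, and the constants have not been optimized. As in \cite{source,mixed}, the lower bounds concern the algorithms of Definition~\ref{def:alg}, and the dimension and the number of agents in the hard problems depend on the parameters. It remains open to find the optimal number of rounds for each spectrum when a message may contain only one vector, and to extend the result to coupled constraints.

\section{Appendix}

\subsection{Auxiliary lemmas for Theorems~\ref{thm:static} and~\ref{thm:varying}}

The first lemma is a variant of Chebyshev's alternation argument. It is also used for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:nodes}
Let $k=k_\Sigma$. There are points $\xi_1<\dots<\xi_k$ in $\Sigma$ such that, with
\[
w_i=\prod_{j\ne i}\frac{\xi_j}{\xi_j-\xi_i},\qquad S=\sum_{i=1}^k\log_2\frac1{\xi_i},\qquad \Delta(\phi)=\phi(0)-\sum_{i=1}^kw_i\phi(\xi_i),
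\]
the following holds.
\begin{enumerate}
\item[(a)] $\sum_i|w_i|\le2$.
\item[(b)] For every real polynomial $\phi$ we have $|\Delta(\phi)|\le2^{-S}\max_{\lambda\in\mathbb C,\,|\lambda|\le2}|\phi(\lambda)|$. If $\deg\phi<k$, then $\Delta(\phi)=0$.
\item[(c)] $K_\Sigma-2k\le S\le3K_\Sigma$, and some filter of degree $k$ has $\norm p_1\le2^{4K_\Sigma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Sigma$ has at least $k$ points, since otherwise a polynomial vanishing on $\Sigma$ would be a filter of smaller degree. Hence the filters of degree at most $k$ form a compact set, and all of them have degree exactly $k$. Choose one, $p$, whose leading coefficient has the least absolute value.

The finite set $Z=\{\lambda\in\Sigma:|p(\lambda)|=\frac12\}$ is nonempty, since otherwise that coefficient could be decreased. Let $\xi_1<\dots<\xi_s$ be a longest sequence in $Z$ along which $p$ alternates in sign. There is a polynomial $\psi$ of degree $s-1$ that has the sign of $p$ on $Z$, and whose leading coefficient has the sign of $p(\xi_s)$. For small $\epsilon>0$, the polynomial $p-\epsilon\lambda\psi$ is strictly smaller than $\frac12$ in absolute value on $\Sigma$.

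If $s<k$, this polynomial has the same leading coefficient as $p$, which could then be decreased. So $s\ge k$. If $s=k$, minimality forces the leading coefficients of $p$ and $\psi$ to have opposite signs, so $p$ has a root to the right of $\xi_k$. If $s>k$, such a root exists by alternation. In both cases
\[
p(\lambda)=\prod_{i=1}^k(1-\lambda/\zeta_i),\qquad \xi_1<\zeta_1<\xi_2<\dots<\xi_k<\zeta_k .
\]
Thus $p(\xi_i)=\frac12(-1)^{i-1}$, which has the sign of $w_i$.

The numbers $w_i$ are the Lagrange weights for extrapolation to zero. The remainder formula gives $|\Delta(\phi)|=2^{-S}|\phi^{(k)}(\zeta)|/k!$ for some $\zeta\in[0,1]$. Cauchy's estimate on the unit disk centered at $\zeta$ proves (b).

For $c=\prod_i\xi_i/\zeta_i>0$, the polynomial $p-c\prod_i(1-\lambda/\xi_i)$ has degree less than $k$. By (b), $1-c=\sum_iw_ip(\xi_i)=\frac12\sum_i|w_i|$. This proves (a).

Let $p_*$ be a filter attaining $K_\Sigma$. By (a) and (b), $\frac12\le\Delta(p_*^2)\le2^{2K_\Sigma-S}$, so $S\le2K_\Sigma+1\le3K_\Sigma$. Finally, $\norm p_1=\prod_i(1+1/\zeta_i)\le2^{k+S}$. This gives both $K_\Sigma\le2k+S$ and $\norm p_1\le2^{4K_\Sigma}$.
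\end{proof}

The next lemma provides one block of the hard problem. Information enters the block along $u$ and has to reach $v$.

\begin{lemma}\label{lem:block}
Let $\Sigma\subset(0,\frac1{32}]$. There exist an integer $T\ge K_\Sigma/24$, a finite-dimensional Euclidean space $\cH$, vectors $o,u,v\in\cH$, a nondecreasing family of subspaces $\cH_s$ indexed by real $s\ge0$, and positive semidefinite matrices $X_l^+,X_l^-$, $l=1,\dots,h$, with the following properties.
\begin{enumerate}
\item[(a)] $\norm o=\ip uo=\ip vo=1$ and $\norm u,\norm v\le2$. Moreover, $u\in\cH_0$, and $v\perp\cH_s$ for $s<T$.
\item[(b)] $\|X_l^\pm\|\le4^{-l}/8$. The matrix $\sum_l(X_l^++X_l^-)$ has kernel $\spn\{o\}$, and its other eigenvalues lie in $\Sigma$.
\item[(c)] For every $l$, each sign and every $s\ge0$, there is $s'\in[s,s+4l]$ with $X_l^\pm\cH_{s'}\subseteq\cH_{s'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
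Use the notation of Lemma~\ref{lem:nodes} and put
\[
\Lambda=\xi_k,\qquad g=\Big\lfloor\log_4\frac1{8\Lambda}\Big\rfloor\ge1,\qquad T=\lceil S/17\rceil,\qquad h=g+T .
\]
Then $\Lambda\le4^{-g}/8$ and $16/\Lambda\le2^{2g+9}\le2^{11g}$. Since $S\ge5k$, Lemma~\ref{lem:nodes}(c) gives $K_\Sigma\le1.4S\le24T$.

\emph{A signed measure.} Assign the weighted degree $ga+b$ to the monomial $y^az^b$. Let $q(y,z)$ have weighted degree less than $T$, and suppose that $|q|\le1$ on the rectangle $Q=[0,1]\times[0,\frac14]$. By \eqref{eq:growth} in the variable $z$, the polynomial $\phi_q(\lambda)=q(1-\lambda/\Lambda,1)$ is bounded by $64^{T-1}$ on $[0,\Lambda]$. Its degree is at most $(T-1)/g$. By \eqref{eq:growth} again and Lemma~\ref{lem:nodes}(b),
\[
|\Delta(\phi_q)|\le2^{-S}\cdot2^{6(T-1)}\cdot2^{11(T-1)}\le1 .
\]
Consider the functional $q\mapsto\Delta(\phi_q)$ on the finite-dimensional space of polynomials of weighted degree less than $T$. By the separation theorem, it lies in the convex hull of the evaluations at points of $Q$ and their negatives. So it is a finite combination of such evaluations, with total absolute weight at most $1$.

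Subtract this combination from the defining expression of $\Delta(\phi_q)$. We obtain weights $\omega$ on a finite set $\Omega$. This set consists of the point $(1,1)$, the points $(1-\xi_i/\Lambda,1)$ and some points of $Q$, and
\[
\omega(1,1)=1,\qquad\sum_\Omega|\omega|\le4,\qquad\sum_\Omega\omega q=0\quad\text{for all $q$ of weighted degree less than }T.
\]
Let $\cH=\R^\Omega$. Let $o$ be the indicator of $(1,1)$, and let $u=\sqrt{|\omega|}$ and $v=\operatorname{sign}(\omega)\sqrt{|\omega|}$. For $0\le s<T$, let $\cH_s$ consist of the pointwise products $qu$ with $q$ of weighted degree at most $s$. Put $\cH_s=\cH$ for $s\ge T$ and $\cH_s=\{0\}$ for $s<0$. Property (a) follows.

\emph{Diagonal matrices.} Put $X_l=0$ for $l<g$. Let $X_g,\dots,X_h$ be the operators of multiplication by the functions
\[
X_g=\Lambda(1-yz),\qquad X_{g+j}=\Lambda yz^j(1-z)\ \ (1\le j<T),\qquad
X_h=\begin{cases}\Lambda yz^T&\text{on }Q,\\0&\text{if }z=1.\end{cases}
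\]
On $\Omega$ we have $0\le X_l\le\Lambda4^{g-l}\le4^{-l}/8$. The sum $\sum_lX_l$ equals $0$ at $(1,1)$, equals $\xi_i$ at $(1-\xi_i/\Lambda,1)$, and equals $\Lambda\in\Sigma$ on $Q$. Moreover,
\begin{equation}\label{eq:shift}
X_l\cH_s\subseteq\cH_{s+2l}.
\end{equation}
For $l<h$ this holds because $X_l$ is a polynomial of weighted degree at most $l+1$. For $l=h$ it holds because $2h\ge T$.

\emph{Splitting.} Fix $l$ and put $Y=X_l^{1/2}$. For $i\ge0$, let $E_i$ be the orthogonal projector onto the orthogonal complement of $Y\cH_{2l(i-1)}$ in $Y\cH_{2li}$. Then $X_l=\sum_iYE_iY$. The term $YE_iY$ is positive semidefinite and vanishes on $\cH_{2l(i-1)}$. By \eqref{eq:shift}, its range lies in $\cH_{2l(i+1)}$. It therefore preserves $\cH_{2li'}$ for every $i'\ne i$. Let $X_l^+$ be the sum of the terms with even $i$, and let $X_l^-$ be the sum of those with odd $i$. This gives (b) and (c).
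\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}

\begin{proof}
Take the objects of Lemma~\ref{lem:block} and put $r=\lfloor\sqrt\chi/16\rfloor\ge1$.

\emph{The network.} It consists of a \emph{hub} $P_0$ and one \emph{leg} for each pair $(l,\pm)$ with $1\le l\le h$. The leg $(l,\pm)$ has stages $j=1,\dots,l$. Stage $j$ consists of two sets $U_j$ and $P_j$, each of $n_j=r2^{2h-l-j}$ agents, and $U_j$ is divided into $r$ equal groups. The set $P_l$ is the \emph{tip} of the leg. The legs contain fewer than $4r4^h$ agents in total, and we give the hub exactly as many agents as all the legs together. The tip of the leg $(l,\pm)$ then contains at least a fraction $4^{-l}/8$ of all agents.

For $\nu\in\R^n$ and sets of agents $Y,Z$, let $\cE(Y,Z)$ be the mean of $(\nu_a-\nu_b)^2$ over $a\in Y$, $b\in Z$. For stage $j$ of a leg, list $P_{j-1}$, the groups of $U_j$, and $P_j$, in this order. Let $e_j^2$ be $r$ times the sum of $\cE$ over the $r+1$ consecutive pairs in the list. Define a weighted Laplacian $W$ by
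\begin{equation}\label{eq:laplacian}
\nu^\top W\nu=\sum_{\text{legs}}\ \sum_jn_je_j^2 .
\end{equation}
All weighted degrees are at most $2r^2$, so $\lambda_{\max}(W)\le4r^2$.

To bound $\lambda_{\min}^+(W)$, shift $\nu$ so that its mean on the hub is zero. The root mean square of $\nu$ on $Z$ is at most the absolute value of its mean on $Y$ plus $\cE(Y,Z)^{1/2}$. Applying this along a leg, we find that
\begin{equation}\label{eq:rms}
\text{the root mean squares of $\nu$ on $U_j$ and on $P_j$ are at most }\sqrt2\,(e_1+\dots+e_j).
\end{equation}
Since $n_j=2^{i-j}n_i$, Young's convolution inequality gives
\[
\sum_jn_j(e_1+\dots+e_j)^2\le(1-2^{-1/2})^{-2}\sum_jn_je_j^2\le12\sum_jn_je_j^2 .
\]
So the legs contribute at most $48\,\nu^\top W\nu$ to $\sqn\nu$. For a leg with $l=1$, the variance of $\nu$ on the hub is at most $e_1^2$, and $|P_0|\le16n_1$. So the hub contributes at most $16\,\nu^\top W\nu$. Thus $\ker W$ consists of the constants, and $\lambda_{\min}^+(W)\ge\frac1{64}$. As $256r^2\le\chi$, a multiple of $W$ is an admissible gossip matrix. By construction,
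\begin{equation}\label{eq:delay}
\text{a vector needs at least $rl$ rounds to travel from the tip of the leg $(l,\pm)$ to the hub.}
\end{equation}

\emph{The problem.} Define $\rho\in(0,1)$ by $\rho+1/\rho=2+16/(\kappa-1)$. Then $\rho\ge\frac1{18}$ and $\ln(1/\rho)\le4/\sqrt{\kappa-1}$. Put
\[
N_0=\Big\lfloor\frac{\sqrt{\kappa-1}}8\ln\frac1{200\eps}\Big\rfloor,\qquad B=2N_0 .
\]
We have $N_0\ge1$, $N_0=\Omega(N)$ and $\rho^{2N_0}\ge200\eps$.

The variable $x\in\cH^B$ has $B$ blocks. All $b_i$ are zero. An agent in the tip $P_l$ of the leg $(l,\pm)$ has $A_i^\top A_i=\frac n{|P_l|}I_B\otimes X_l^\pm$, and all other agents have $A_i=0$. By Lemma~\ref{lem:block}(b), $\norm{A_i}\le1$ and the problem has spectrum in $\Sigma$. The feasible points are $(s_1o,\dots,s_Bo)$ with $s_\beta\in\R$.

Let $a_0=(u,0,\dots,0)$ and $a_B=\sqrt{1-\rho}\,(0,\dots,0,v)$. For $0<\beta<B$, let $a_\beta$ have $v$ in block $\beta$, $-u$ in block $\beta+1$ and zeros elsewhere. These vectors are pairwise orthogonal and satisfy $\sqn{a_\beta}\le8$. Agents outside the hub have $f_i(x)=\frac\mu2\sqn x$, and agents in the hub have
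\[
f_i(x)=\frac\mu2\sqn x+\frac{L-\mu}{16}\Big[(\ip{a_0}x-1)^2+\sum_{\beta=1}^B\ip{a_\beta}x^2\Big].
\]
All these functions are $\mu$-strongly convex and $L$-smooth. The hub contains half of the agents, so the optimality conditions are
\[
\mu s_\beta+\tfrac{L-\mu}{16}(2s_\beta-s_{\beta-1}-s_{\beta+1})=0,\qquad s_0=1,\quad s_{B+1}=\rho s_B .
\]
Their solution is $s_\beta=\rho^\beta$.

\emph{Gradients.} Let $\cS(\beta,s)$ be the space of vectors whose block $\beta$ lies in $\cH_s$ and whose later blocks vanish. Both $\nabla f_i(x)$ and $\nabla f_i^*(x)$ are linear combinations of $x$, $a_0$ and those $a_\beta$ that are not orthogonal to $x$. By Lemma~\ref{lem:block}(a), gradient steps preserve $\cS(\beta,s)$ for $0\le s<T$. Outside the hub they preserve every subspace. A new block $\beta$ can become nonzero only in a gradient step, and right after that step all memories lie in $\cS(\beta,0)$. In particular, each block requires its own gradient step.

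\emph{Communications.} Count rounds from the moment when block $\beta$ first becomes nonzero. We claim that, as long as $4\sigma/r<T$, the memories in the hub lie in $\cS(\beta,4\sigma/r)$ after $\sigma$ rounds and any number of other steps.

The claim holds for $\sigma=0$. Suppose that it holds for all $\sigma'<\sigma$. A leg is adjacent only to the hub. By Lemma~\ref{lem:block}(c), after $\sigma'$ rounds all memories in the leg $(l,\pm)$ therefore lie in $\cS(\beta,4\sigma'/r+4l)$. The agents of a leg outside its tip only combine and forward vectors. By \eqref{eq:delay}, whatever the hub receives in round $\sigma$ is spanned by vectors of $\cS(\beta,0)$, earlier vectors of the hub, and vectors held by a tip after $\sigma'\le\sigma-rl$ rounds. All of these lie in $\cS(\beta,4\sigma/r)$, and the local steps of the hub preserve this space. This proves the claim.

Hence at least $rT/4$ rounds pass before block $\beta+1$ becomes nonzero.

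\emph{Multiplications.} Build a second problem on the same network, with the same formulas for the $f_i$ but a different block. Take $\cH=\R^{k+1}$ and $\omega=(1,-w_1,\dots,-w_k)$, in the notation of Lemma~\ref{lem:nodes}. Let $o$ be the first basis vector, and define $u,v$ from $\omega$ as before. Every agent has $A_i^\top A_i=I_B\otimes X$, where $X=\diag(0,\xi_1,\dots,\xi_k)$. Let $\cH_s=\spn\{X^ju:0\le j\le s\}$. By Lemma~\ref{lem:nodes}(a,b), property (a) of Lemma~\ref{lem:block} holds with $T=k$. A multiplication step maps $\cS(\beta,s)$ into $\cS(\beta,s+1)$. So at least $k_\Sigma$ such steps separate the first appearances of two consecutive blocks.

\emph{Accuracy.} Take the direct sum of the two problems. Their solutions have equal norms. In each summand, $\norm{\nabla f_i(0)}\le L/4$, while the solution at one agent has norm at least $\rho\ge\frac1{18}$. Hence $R\le2\norm{\bx^*}+\norm{\nabla F(0)}/L\le7\norm{\bx^*}$. Suppose that in one of the summands block $N_0+1$ has not yet become nonzero. Then the output satisfies
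\[
\sqn{\bx-\bx^*}\ge\frac12\cdot\frac{\sum_{\beta=N_0+1}^{B}\rho^{2\beta}}{\sum_{\beta=1}^B\rho^{2\beta}}\sqn{\bx^*}\ge\frac14\rho^{2N_0}\sqn{\bx^*}>\eps R^2 .
\]
An $\eps$-solution therefore requires $N_0$ gradient steps, $N_0k_\Sigma$ multiplication steps and $N_0rT/4\ge N_0rK_\Sigma/96$ communications.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:varying}}

\begin{proof}
Keep the construction above, with $r=\lfloor\chi/512\rfloor$, and change only the edges. The $r$ groups of each $U_j$ take turns being \emph{active}, one round each, in cyclic order. This is the rotating star of \cite{adomplus} with groups in place of single agents. If $C$ is the active group in round $s$, put
\[
e_j^2=\cE(C,P_{j-1})+\cE(C,U_j)+\cE(C,P_j)
\]
and define $W(s)$ by \eqref{eq:laplacian}. The weighted degrees are at most $3r+1$, so $\lambda_{\max}(W(s))\le8r$. Passing from $P_{j-1}$ to $C$ and then to $U_j$ or $P_j$ proves \eqref{eq:rms}. As before, $\lambda_{\min}^+(W(s))\ge\frac1{64}$. Since $512r\le\chi$, the matrices $W(s)/(8r)$ are admissible.

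Consider a vector that leaves $P_j$ for $U_j$ in round $s$. It reaches only the active group. In each of the next $r-1$ rounds, the newly active group does not hold the vector when the round begins, and every edge of the stage has an end in that group. So the vector spreads to that group only. It cannot reach $P_{j-1}$ before round $s+r$. Thus \eqref{eq:delay} holds, and the rest of the previous proof applies without change.
\end{proof}

\subsection{Auxiliary lemmas for Theorem~\ref{thm:main}}

Let $\bP$ be the orthogonal projector onto $\{\one\otimes x:x\in\ker\bar M\}$, the subspace parallel to $\cX$. For the input $\bx$ of Algorithm~\ref{alg:proj}, recall $\bar x$, $x^\circ$ and $e=\bar x-x^\circ$, and put $D=\dist(\bx,\cX)$. Then $D^2=\sqn{\bx-\one\otimes\bar x}+n\sqn e$. The intended limits of the vectors $\bu_j^t$ are $\one\otimes u_j^*$, where $u_0^*=\bar x$ and $u_j^*=\bar M^je$ for $j\ge1$.

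\begin{lemma}\label{lem:pipeline}
For $j=0,\dots,m$ we have $\|\bu_j^{2m}-\one\otimes u_j^*\|\le2^{-12k-32K}D$.
\end{lemma}

\begin{proof}
Put $\epsilon_j^t=\|\bu_j^t-\one\otimes u_j^*\|$. We show by induction on $t$ that
\begin{equation}\label{eq:pipeline}
\epsilon_j^t\le4^t\vartheta^{t-j}D .
\end{equation}
For $j=0$ this follows from \eqref{eq:mix}. For $t=0$ it follows from $\epsilon_j^0\le D$.

Let $j\ge1$. Since $\Mix_\vartheta$ preserves means, $\bu_j^{t+1}$ has the same mean as $\bv_j^{t+1}$. That mean differs from $u_j^*$ by the mean of $\bA^\top\bA(\bu_{j-1}^t-\one\otimes u_{j-1}^*)$. Using $\norm\bA\le1$ for the mean and \eqref{eq:mix} for the deviation from it, we get
\[
\epsilon_j^{t+1}\le\epsilon_{j-1}^t+\vartheta\big(\epsilon_j^t+\|\bv_j^{t+1}-\bv_j^t\|\big).
\]
For $t=0$ we have $\|\bv_j^1\|\le D$, so $\epsilon_j^1\le3D$, as required. For $t\ge1$ we have $\|\bv_j^{t+1}-\bv_j^t\|\le\epsilon_{j-1}^t+\epsilon_{j-1}^{t-1}$, so
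\[
\epsilon_j^{t+1}\le4^t\vartheta^{t+1-j}D\,\big(1+1+\vartheta+\tfrac14\big)\le4^{t+1}\vartheta^{t+1-j}D .
\]
At $t=2m$, inequality \eqref{eq:pipeline} gives $\epsilon_j^{2m}\le(16\vartheta)^mD=2^{-12k-32K}D$.
\end{proof}

\begin{lemma}\label{lem:proj}
Under the assumptions of Theorem~\ref{thm:main},
\[
\bP(\Proj(\bx)-\bx)=0,\qquad\dist(\Proj(\bx),\cX)\le\tfrac23\dist(\bx,\cX).
\]
\end{lemma}

\begin{proof}
The vector $\bu_0^{2m}$ has mean $\bar x$. For $j\ge1$, every block of $\bu_j^{2m}$ lies in $\sum_i\image A_i^\top=\image\bar M$. This proves the first claim, whatever coefficients the agents choose.

Let $p$ be the filter from Lemma~\ref{lem:nodes}(c). The polynomial $(1-p^2)^2$ is divisible by $\lambda^2$, has degree at most $m$, and satisfies $\norm{(1-p^2)^2}_1\le\norm p_1^4\le\Gamma$. Its coefficients are therefore a feasible choice of $\gamma$. On $\Sigma$ it differs from $1$ by at most $\frac7{16}$. Since $e\in\image\bar M$, the function
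\[
E(\gamma)=\Big\|e-\sum_{j=2}^m\gamma_j\bar M^je\Big\|^2
\]
has minimum at most $\frac14\sqn e$ over the feasible $\gamma$.

Let $\delta_i=\max_j\|u_{j,i}-u_j^*\|$ and $\delta=2^{-7}\Gamma^{-2}$. By Lemma~\ref{lem:pipeline},
\[
\sum_i\delta_i^2\le(4k+1)2^{-24k}\Gamma^{-4}D^2\le\delta^2D^2 .
\]
If each $u_{j,i}$ is replaced by $u_j^*$, then $\varphi_i(\gamma)$ becomes $E(\gamma)-\sqn e$. Since $\|u_j^*\|\le\norm e$ for $j\ge1$, this replacement changes each inner product by at most $\delta_i(2\norm e+\delta_i)$. The coefficients of these inner products have total absolute value at most $\Gamma^2+2\Gamma\le3\Gamma^2$. Therefore
\[
E(\gamma^i)\le\tfrac14\sqn e+6\Gamma^2\delta_i(2\norm e+\delta_i).
\]
Sum over $i$, using $n\sqn e\le D^2$ and the Cauchy--Schwarz inequality:
\[
\sum_iE(\gamma^i)\le\big(\tfrac14+18\Gamma^2\delta\big)D^2=\big(\tfrac58D\big)^2 .
\]
The output of agent $i$ differs from $x^\circ+e-\sum_j\gamma_j^i\bar M^je$ by at most $2\Gamma\delta_i$. Hence
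\[
\norm{\Proj(\bx)-\one\otimes x^\circ}\le\big(\tfrac58+2\Gamma\delta\big)D\le\tfrac23D .\qedhere
\]
\end{proof}

We turn to Algorithm~\ref{alg:main}. A hat denotes projection onto $\cX$. By Lemma~\ref{lem:proj}, $\bP\bc^t=0$ for all $t$. With $\bg^t=\bP\nabla F(\by^t)$ we thus have
\begin{equation}\label{eq:projected}
\hat\bx^{t+1}=\hat\by^t-\eta\bg^t,\qquad\hat\by^{t+1}=\hat\bx^{t+1}+\tfrac{1-\tau}{1+\tau}(\hat\bx^{t+1}-\hat\bx^t).
\end{equation}
Put $\bz^t=\hat\by^t+\frac1\tau(\hat\by^t-\hat\bx^t)$ and
\begin{align*}
\Phi_t&=F(\hat\bx^t)-F(\bx^*)+\tfrac\mu2\sqn{\bz^t-\bx^*},& q_t&=\dist(\bx^t,\cX),& d_t&=\dist(\by^t,\cX),\\
h_t&=\norm{(I-\bP)(\bc^t-\eta\nabla F(\hat\bx^t))},& \alpha_t&=\eta\norm{\bg^t},& \beta_t&=\eta\norm{\nabla F(\by^t)-\nabla F(\hat\bx^t)}.
\end{align*}
The next lemma is Nesterov's estimate with two negative terms retained. The use of such terms to absorb tracking errors follows Li and Lin \cite{lilin}.

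\begin{lemma}\label{lem:descent}
$\Phi_{t+1}\le(1-\tau)\Phi_t-L(\alpha_t^2+\beta_t^2)+\frac L2d_t^2$.
\end{lemma}

\begin{proof}
Let $\ell=F(\by^t)+\ip{\nabla F(\by^t)}{\hat\by^t-\by^t}$. The vector $\hat\by^t-\by^t$ is orthogonal to $\image\bP$. So the inequalities of Section 1.1, applied at $\by^t$, give
\begin{align*}
F(\hat\bx^{t+1})&\le\ell-\tfrac78\eta\sqn{\bg^t}+\tfrac L2d_t^2,\\
\ell&\le F(\bx^*)+\ip{\bg^t}{\hat\by^t-\bx^*}-\tfrac\mu2\sqn{\hat\by^t-\bx^*},\\
\ell&\le F(\hat\bx^t)+\ip{\bg^t}{\hat\by^t-\hat\bx^t}-8L\beta_t^2 .
\end{align*}
From \eqref{eq:projected}, $\bz^{t+1}=(1-\tau)\bz^t+\tau\hat\by^t-\frac\eta\tau\bg^t$. Since $\tau^2=\mu\eta$, convexity of the squared norm yields
\begin{align*}
\tfrac\mu2\sqn{\bz^{t+1}-\bx^*}\le{}&(1-\tau)\tfrac\mu2\sqn{\bz^t-\bx^*}+\tau\tfrac\mu2\sqn{\hat\by^t-\bx^*}+\tfrac\eta2\sqn{\bg^t}\\
&-\ip{\bg^t}{\tau(\hat\by^t-\bx^*)+(1-\tau)(\hat\by^t-\hat\bx^t)}.
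\end{align*}
Add the four inequalities with weights $1$, $\tau$, $1-\tau$ and $1$. The inner products cancel, and we obtain
\[
\Phi_{t+1}\le(1-\tau)\Phi_t-\tfrac32L\alpha_t^2-8(1-\tau)L\beta_t^2+\tfrac L2d_t^2 .
\]
It remains to use $\tau\le\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We have $\dist(\ba^t,\cX)\le d_t+h_t+\beta_t$ and $(2/3)^9<1/30$. Lemma~\ref{lem:proj} and the momentum step give
\[
q_{t+1}\le\tfrac1{30}(d_t+h_t+\beta_t),\qquad d_{t+1}\le2q_{t+1}+q_t .
\]
Next, $\bc^{t+1}=\bx^{t+1}-\by^t+\eta\nabla F(\by^t)$ and $\|\by^t-\hat\bx^{t+1}\|\le d_t+\alpha_t$. Since $\eta L=\frac14$,
\[
h_{t+1}\le q_{t+1}+d_t+\tfrac14(d_t+\alpha_t).
\]
Squaring these three bounds, we get
\[
q_{t+1}^2\le\tfrac1{300}(d_t^2+h_t^2+\beta_t^2),\qquad d_{t+1}^2\le8q_{t+1}^2+2q_t^2,\qquad h_{t+1}^2\le3q_{t+1}^2+5d_t^2+\alpha_t^2 .
\]
Define the Lyapunov function $\Psi_t=\Phi_t/L+h_t^2+12d_t^2+48q_t^2$. By Lemma~\ref{lem:descent},
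\begin{align*}
\Psi_{t+1}&\le(1-\tau)\Phi_t/L-\beta_t^2+\tfrac{11}2d_t^2+24q_t^2+147q_{t+1}^2\\
&\le(1-\tau)\Phi_t/L+\tfrac12\big(h_t^2+12d_t^2+48q_t^2\big)\le(1-\tau)\Psi_t .
\end{align*}

At the start, $d_0=q_0\le R$ and $\|\hat\bx^0-\bx^*\|\le\norm{\bx^*}$. Since $\bP\nabla F(\bx^*)=0$, this gives $\Phi_0\le LR^2$. Also $h_0\le R/4$. Thus $\Psi_0\le62R^2$, and by strong convexity
\[
\sqn{\bx^t-\bx^*}=\sqn{\hat\bx^t-\bx^*}+q_t^2\le2\kappa\Psi_t\le124\,\kappa R^2(1-\tau)^t .
\]

One call of $\Proj$ makes $2m=8k$ multiplication steps and $8k$ consecutive calls of $\Mix_\vartheta$. Here $\log(1/\vartheta)=O(K/k)$, because $K\ge k$. One call therefore costs $O(K\chi)$ communications, or $O(K\sqrt\chi)$ on a static network. Each iteration makes nine calls.
\end{proof}

\end{document}
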